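# Optimal Sparsity and Capacity of Compositional Local Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

SCML-Local (Shi, Bellet and Sha, 2014) builds a position-dependent metric on $\mathbb R^D$ from $K$ rank-one basis elements, weighted by squared affine functions of an $(m-1)$-dimensional embedding. We determine, up to absolute constants, how small $K$ can be made and how much a small $K$ reduces capacity. Our results concern worst-case triplets, a relative margin $\varepsilon\in(0,1]$ and a freely chosen basis. Let
$$\Psi_\varepsilon(H)=Dm\cdot\min\{\varepsilon^{-2},\ \sqrt H/\varepsilon,\ Dm\}.$$
For $D,m\ge7$ and $0\le\eta\le10^{-3}$, the number of elements needed to reach triplet error $\eta$ on every problem realizable with margin $\varepsilon$ has order $\Psi_\varepsilon(\min\{\ln(1/\eta),D+m\})$. For $D,m,K\ge2$, the fat-shattering dimension of the $K$-element model has order $\min\{K(D+m),\Psi_\varepsilon(D+m)\}$. For independent triplets and a fixed embedding, this yields a generalization bound for SCML-Local that holds at every parameter value and is worst-case optimal up to a logarithm of the sample size.

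## 1 Introduction

A metric that changes across the feature space can fit data that no single Mahalanobis distance fits, but it is harder to store and to estimate. Shi, Bellet and Sha (2014) address both difficulties with sparse compositional metric learning. Their local method uses the metric tensor
$$\mathcal T(x)=\sum_{t=1}^K(a_t^{\mathsf T}z_x+c_t)^2\,b_tb_t^{\mathsf T},\tag{1}$$
where $z_x\in\mathbb R^{m-1}$ is an embedding of $x$ and the $b_t\in\mathbb R^D$ are extracted from the data. There are only $Km$ weights, and a group penalty removes most basis elements.

Two questions remain. The parameter count is independent of $D$ only if $K$ is, so one would like to know how many elements a good solution needs. Also, their generalization bound supports sparsity only for the global and multi-task methods. They leave the local method without a guarantee, because its objective is nonconvex.

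General tools give partial answers. If we regard (1) as a quadratic form in dimension $Dm$, spectral sparsification (Batson et al., 2012) and Carathéodory's theorem reduce it to $O(Dm\min\{\varepsilon^{-2},Dm\})$ elements at relative accuracy $\varepsilon$. The random projection argument of Arvanitakis et al. (2026) gives the same bound for its capacity. Each tool is optimal in its own setting.

In this paper, we show that neither is optimal for (1), and we find the true orders. When $D=m$, the number of elements needed for zero error and the capacity of the model with unlimited $K$ both behave as follows.

| Relative margin | From general tools | True order |
|---|---|---|
| $D^{-1/2}\le\varepsilon\le1$ | $O(D^2/\varepsilon^2)$ | $D^2/\varepsilon^2$ |
| $D^{-3/2}\le\varepsilon\le D^{-1/2}$ | $O(\min\{D^2/\varepsilon^2,D^4\})$ | $D^{5/2}/\varepsilon$ |
| $\varepsilon\le D^{-3/2}$ | $O(D^4)$ | $D^4$ |

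Our main construction proves the lower bound on the number of elements. It allows the competing model to use any basis and to violate a prescribed fraction of the triplets. It therefore applies to every basis generator, regularizer and optimizer.

Section 2 sets up the problem and explains the method. Section 3 states the theorems, Section 4 discusses earlier work, and Section 5 concludes. The proofs are in the appendices.

## 2 Proposed Approach

We first rewrite the model in a symmetric form, and then describe the two mechanisms behind our bounds.

### 2.1 Main Idea

Put $z=(z_x,1)\in\mathbb R^m$ and $u=x-x'$, and absorb $c_t$ into $a_t$. The squared distance from $x$ to $x'$ becomes
$$F(z,u)=\sum_{t=1}^K\langle a_t,z\rangle^2\langle b_t,u\rangle^2.\tag{2}$$
Let $\mathcal F_K$ be the set of these forms with at most $K$ terms, and let $\mathcal F_\infty=\bigcup_K\mathcal F_K$. A *reweighting* of $F$ multiplies each term by a nonnegative number.

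The constraint that $x$ is closer to $x'$ than to $x''$ becomes a triplet $\tau=(z,u,v)$, with $v=x-x''$. Its *relative margin* is
$$\rho_F(\tau)=\ln\frac{F(z,v)}{F(z,u)},$$
truncated to $[-1,1]$ and set to $0$ if both distances vanish. We say that $F$ satisfies $\tau$ if $\rho_F(\tau)>0$.

We allow every nonzero $z\in\mathbb R^m$ as an anchor, so our upper bounds hold for every fixed embedding. Our lower bounds use finitely many anchors. They transfer to every embedding of $\mathbb R^D$ whose range has nonempty interior (Appendix A.1).

### 2.2 Forcing the Basis

If a form (2) vanishes at $(z,u)$, each of its terms has $a_t\perp z$ or $b_t\perp u$. We use these alternatives to make the two vectors of a term constrain each other.

Suppose that $b=(b^0,b^1)$ has two blocks of equal size, and that for each $i$ we impose "$a_i=0$ or $b^1=i\,b^0$". If $b^0\ne0$, then $a$ has at most one nonzero coordinate. Applying this twice in each direction confines each term to a single quadruple of coordinates. A model with too few terms misses many quadruples, and suitable triplets detect the omission.

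### 2.3 Balancing Signs

The form (2) is evaluated only on product vectors $z\otimes u$. They span a space of dimension $Dm$, but their directions have metric entropy $O(D+m)$ after *any* linear map. Vector balancing thus costs a factor $\sqrt{D+m}$ in place of $\sqrt{Dm}$.

We use this fact twice. Balancing the terms of a form lets us delete many of them. Balancing a set of triplets produces a labeling that no form can realize with a margin. This explains why sparsity and capacity are governed by the same function.

## 3 Theoretical Analysis

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, and $c,C>0$ denote absolute constants. For a distribution $\mu$ on triplets, the *risk* of $F$ is $\mathcal R(F)=\mu\{\rho_F\le0\}$. We call $\mu$ *$\varepsilon$-realizable* if some $F\in\mathcal F_\infty$ has $\rho_F\ge\varepsilon$ almost surely.

Let $K(\varepsilon,\eta)$ be the least $K$ such that every $\varepsilon$-realizable distribution admits a form in $\mathcal F_K$ with risk at most $\eta$.

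**Theorem 1.** *Let $D,m\ge7$, $0<\varepsilon\le1$ and $0\le\eta\le10^{-3}$. With $\ln(1/0)=\infty$,*
$$K(\varepsilon,\eta)\asymp Dm\cdot\min\left\{\frac1{\varepsilon^2},\ \frac{\sqrt{\min\{\ln(1/\eta),\,D+m\}}}{\varepsilon},\ Dm\right\}.$$
*The upper bound is attained by a reweighting of any realizing form. The lower bound holds for a finitely supported distribution.*

In the worst case, then, inventing a new basis saves only a constant factor over selecting from the realizing one. Even at constant margin and error $10^{-3}$, the model can need order $Dm$ elements, and hence order $Dm^2$ weights.

The proof also settles an approximation problem. For $D,m\ge7$, order $\Psi_\varepsilon(D+m)$ terms are sufficient, and sometimes necessary, to approximate a form (2) everywhere within a factor $e^{\pm\varepsilon/3}$.

We turn to capacity. Triplets $\tau_1,\dots,\tau_n$ are *$\varepsilon$-shattered* by a class if there are thresholds $\theta_j$ such that, for each $\xi\in\{\pm1\}^n$, some $F$ in the class has $\xi_j(\rho_F(\tau_j)-\theta_j)\ge\varepsilon$ for all $j$. The largest such $n$ is denoted by $\operatorname{fat}_\varepsilon$.

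**Theorem 2.** *Let $D,m\ge2$, $2\le K\le\infty$ and $0<\varepsilon\le1$. Then*
$$\operatorname{fat}_\varepsilon(\mathcal F_K)\asymp V:=\min\{K(D+m),\ \Psi_\varepsilon(D+m)\}.$$
*The lower bound holds with all thresholds equal to zero.*

Sparsity therefore lowers the order of the capacity only while $K$ is below $\Psi_\varepsilon(D+m)/(D+m)$. In the range of Theorem 1, $K(\varepsilon,\eta)\gtrsim\Psi_\varepsilon(D+m)/\sqrt{D+m}$. So with a free basis, any $K$ that suffices for all $\varepsilon$-realizable problems already gives the capacity of the unlimited model, up to a constant.

Let $\mathcal R^\varepsilon_{\rm emp}(F)$ be the fraction of $n$ independent triplets from $\mu$ that have $\rho_F<\varepsilon$.

**Corollary 3.** *In the setting of Theorem 2, let $\varepsilon<1$, $n\ge2$ and $0<\delta<1/2$. With probability at least $1-\delta$, every $F\in\mathcal F_K$ satisfies*
$$\mathcal R(F)\le\mathcal R^\varepsilon_{\rm emp}(F)+C\sqrt{\frac{V\ln^2n+\ln(1/\delta)}{n}}.$$
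*Conversely, for some $\mu$,*
$$\mathbb E\sup_{F\in\mathcal F_K}\big(\mathcal R(F)-\mathcal R^\varepsilon_{\rm emp}(F)\big)\ge c\min\{1,\sqrt{V/n}\}.$$
*If $n\le cV$, every learning algorithm has expected risk at least $1/4$ on some distribution that $\mathcal F_K$ realizes with margin $\varepsilon$.*

The upper bound covers every local minimum of SCML-Local and every basis computed from the sample. It requires no bound on the norms of the data or the weights.

Appendix B compares (1) with tensors $L(z)^{\mathsf T}L(z)$, where $L(z)$ is any matrix linear in $z$. The compositional restriction lowers capacity by a factor of order at most $\sqrt{\min\{D,m\}}$, and this is attained at $\varepsilon=(Dm)^{-1/2}$.

## 4 Related Work

**Generalization in metric learning.** Shi et al. (2014) analyze the hinge loss on triplets built from labeled points. Verma and Branson (2015), Jain et al. (2017) and Liu and Bellet (2019) give bounds for global metrics or similarities.

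Our setting of independent triplets with a relative margin follows Alon et al. (2024). The closest result is by Arvanitakis et al. (2026). They show that Euclidean embeddings of $n$ items, in unrestricted dimension, have margin VC dimension $\Theta(n/\varepsilon^2)$ for $n^{-1/2}\le\varepsilon\le1$. Our $\varepsilon^{-2}$ upper bound is a variant of their projection argument. Our shattered sets use, as theirs do, the standard construction for linear classifiers with a margin. The middle regime of Theorem 2 has no counterpart in their result.

**Sparsification.** Reis and Rothvoss (2020) obtain spectral sparsifiers by repeated discrepancy minimization, a scheme that we follow. Grønlund et al. (2019) use discrepancy to sparsify voting classifiers. Sizes linear in $1/\varepsilon$ are known, up to logarithms, for sketches of graph Laplacians on prescribed test vectors (Chu et al., 2018; Lau et al., 2024). The bound of Lau et al. already contains the square root of the logarithm of the number of tests.

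Lower bounds for graphs test a vertex against a subset of its neighbors (Andoni et al., 2016), and our probes adapt this idea. The additional difficulty here is that the competing terms are arbitrary real vectors.

**Decompositions of forms.** The forms (2) are real analogues of separable quantum states. Lancien and Winter (2017) compress quantum channels to nearly linearly many Kraus operators, but allow operators of any rank and an additive error. Forcing the terms of an exact decomposition through zeros is a known technique in the moment problem (di Dio and Kummer, 2021). Our construction makes such forcing survive approximation and violated constraints.

## 5 Conclusion

We determined the worst-case sparsity and capacity of SCML-Local with a free basis and a relative margin, and derived a nearly optimal generalization bound for independent triplets. The hard instances of Theorem 1 use singular metrics, and the lower bound of Theorem 2 uses the freedom to choose the basis. Well-conditioned tensors, or a basis fixed before seeing the data, may admit smaller bounds.

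## Appendix A: Detailed Analysis

### A.1 Preliminaries

Write $N=Dm$. A form (2) equals $(z\otimes u)^{\mathsf T}S(z\otimes u)$, where $S=\sum_tw_tw_t^{\mathsf T}$ and $w_t=a_t\otimes b_t\in\mathbb R^N$. Besides Carathéodory's theorem and Dudley's entropy integral, we use four published results.

**Sign patterns** (Warren's bound, in the form of Goldberg and Jerrum, 1995). If $n\ge\ell$, then $n$ real polynomials of degree at most $k$ in $\ell$ variables take at most $(8ekn/\ell)^\ell$ sign patterns in $\{-,0,+\}^n$.

**Vector balancing** (Bansal et al., 2018). For vectors $y_j$ of Euclidean norm at most $1$, there are random signs $\xi_j$ with $\mathbb E\exp\langle x,\sum_j\xi_jy_j\rangle\le e^{20\|x\|^2}$ for all $x$.

**Spectral sparsification** (Batson et al., 2012). For $0<\theta<1$, a sum $S$ of rank-one positive semidefinite $N\times N$ matrices has a reweighting $S'$ with $O(N/\theta^2)$ terms and $(1-\theta)S\preceq S'\preceq(1+\theta)S$.

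**Margin bound** (Bartlett, 1998, Theorem 2). Let $0<\varepsilon<1$ and $0<\delta<1/2$, and suppose that a real-valued class has $1\le d=\operatorname{fat}_{\varepsilon/16}\le n$. With probability at least $1-\delta$ over $n$ independent examples, the error of every function in the class exceeds its empirical $\varepsilon$-margin error by at most
$$\sqrt{\tfrac2n\big(d\ln(34en/d)\log_2(578n)+\ln(4/\delta)\big)}.$$

**Block graphs.** For powers of two $g\le p$, let $I_1=\{1,\dots,p\}$ and $I_2=\{p+1,\dots,2p\}$. The graph $E(p,g)$ joins $i\in I_1$ to $p+j\in I_2$ when $\lceil i/g\rceil=\lceil j/g\rceil$. It is $g$-regular and has $pg$ edges. We write $J_1,J_2$ for the sides of a second such graph $E(q,h)$. Coordinate vectors are denoted by $e_i$ in the $z$-space and $f_k$ in the $u$-space.

**Placing the anchors.** Suppose that $z^\circ$ is interior to the range of the embedding. Given finitely many anchors, choose linear coordinates $(Pz,\ell(z))\in\mathbb R^{m-1}\times\mathbb R$ with $\ell$ nonzero on all of them. For small $\theta>0$, the invertible map $z\mapsto(\ell(z)z^\circ+\theta Pz,\ \ell(z))$ sends each anchor to a nonzero multiple of some $(z_x,1)$. The classes $\mathcal F_K$ are invariant under invertible linear maps, and margins are invariant under scaling of $z$. This justifies the transfer stated in Section 2.1.

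### A.2 Balancing on Product Vectors

For an $N\times N$ matrix $W$, let $\mathcal V_W$ be the set of unit vectors $W(z\otimes u)/\|W(z\otimes u)\|$ with nonzero denominator. The first lemma uses Dudley's random sampling argument for packing numbers.

**Lemma 4.** *For every $W$ and $0<\theta\le1$, a $\theta$-separated set $P\subset\mathcal V_W$ has $\ln|P|\le2(D+m)\ln(320/\theta)$.*

*Proof.* Let $y=\ln|P|/(D+m)$. We may assume $y\ge1$. A Gaussian hyperplane through the origin separates two given points of $P$ with probability at least $\theta/\pi$. By a union bound, some $M=\lceil2\pi\ln|P|/\theta\rceil$ hyperplanes separate all pairs.

The side of a hyperplane on which $W(z\otimes u)$ lies is the sign of a quadratic polynomial in $D+m$ variables. Hence $|P|\le(16eM/(D+m))^{D+m}$, which gives $e^y\le320y/\theta$. The claim follows from $y\le e^{y/2}$. ∎

**Lemma 5.** *Let $Y_j$ be symmetric $N\times N$ matrices with $\|Y_j\|_F\le\alpha$. There are random signs such that $Y=\sum_j\xi_jY_j$ satisfies:*

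*(a) $\mathbb E\sup_{y\in\mathcal V_W}|y^{\mathsf T}Yy|\le C\alpha\sqrt{D+m}$ for every $W\neq0$;*

*(b) $\mathbb P\big(|y^{\mathsf T}Yy|>C\alpha\sqrt{\ln(2/\theta)}\big)\le\theta$ for every unit vector $y$ and $0<\theta<1$.*

*Proof.* Apply vector balancing to the $Y_j/\alpha$. For every matrix $A$, the variable $\langle A,Y\rangle$ is then subgaussian with parameter $\sqrt{40}\,\alpha\|A\|_F$. Taking $A=yy^{\mathsf T}$ gives (b).

For unit vectors, $\|yy^{\mathsf T}-y'y'^{\mathsf T}\|_F\le2\|y-y'\|$. Dudley's integral and Lemma 4 therefore bound the expectation in (a) by a constant times
$$\alpha+\alpha\int_0^1\sqrt{(D+m)\ln(320/\theta)}\,d\theta\lesssim\alpha\sqrt{D+m}.\qquad∎$$

### A.3 Bounds on the Number of Basis Elements

#### A.3.1 Upper bound in Theorem 1

Let $F$ realize $\mu$ with margin $\varepsilon$. Almost surely, a form $G$ satisfies the triplet $(z,u,v)$ whenever
$$e^{-\varepsilon/3}F\le G\le e^{\varepsilon/3}F\tag{3}$$
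holds at both $(z,u)$ and $(z,v)$. Carathéodory's theorem gives a reweighting equal to $F$ with at most $N^2$ terms. Spectral sparsification gives (3) everywhere with $O(N/\varepsilon^2)$ terms. It remains to obtain the middle term of the minimum.

*One round.* Suppose that $F$ has $K$ nonzero terms. Put $W=S^{1/2}$ and $\hat w_t=W^+w_t$, where $W^+$ is the pseudoinverse. Since $\sum_t\|\hat w_t\|^2\le N$, the set $T=\{t:\|\hat w_t\|^2\le2N/K\}$ has at least $K/2$ elements. Apply Lemma 5 to the matrices $\hat w_t\hat w_t^{\mathsf T}$ with $t\in T$, and define
$$F^\pm(z,u)=F(z,u)\pm\sum_{t\in T}\xi_t\langle w_t,z\otimes u\rangle^2.$$
Both forms are reweightings of $F$, and one of them has at most $3K/4$ terms. They vanish wherever $F$ does. Elsewhere, $|F^\pm-F|/F=|y^{\mathsf T}Yy|$, where $y\in\mathcal V_W$ corresponds to $(z,u)$.

Let $\nu$ be the average of the laws of $(z,u)$ and $(z,v)$ under $\mu$. We can choose the signs to obtain either of two guarantees:

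- relative error $\lesssim(N/K)\sqrt{D+m}$ everywhere, by Lemma 5(a);
- relative error $\lesssim(N/K)\sqrt{\ln(2/\theta)}$ outside a set of $\nu$-measure $\theta$, by Lemma 5(b) and Fubini's theorem.

*Iteration.* Repeat until at most $K_0$ terms remain. Counting rounds backwards from $j=0$, round $j$ starts with at least $(4/3)^jK_0$ terms. With the first guarantee, the relative errors sum to $O(N\sqrt{D+m}/K_0)$.

If $\eta>0$, we may instead use the second guarantee, taking $\theta=\eta K_0/(8K)$ in a round that starts with $K$ terms. The errors then sum to $O(N\sqrt{\ln(1/\eta)}/K_0)$. The exceptional sets have total $\nu$-measure at most $\eta/2$, so they affect triplets of $\mu$-measure at most $\eta$.

Take the better option and $K_0=CN\sqrt{\min\{\ln(1/\eta),D+m\}}/\varepsilon$. For large $C$ the errors sum to at most $\varepsilon/6$, which gives (3) outside the exceptional sets. ∎

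#### A.3.2 Lower bound in Theorem 1

**Parameters.** Let $p,q$ be the largest powers of two with $6p+1\le m$ and $6q+1\le D$. We work in coordinate subspaces of dimensions $6p+1$ and $6q+1$, since restricting a form does not add terms.

If $\varepsilon>1/100$, put $r=d=1$. Otherwise let $r$, and then $d$, be the largest powers of two with
$$r\le\min\Big\{(100\varepsilon)^{-2},\ \log_2\tfrac1{500\eta},\ \max\{p,q\}\Big\},\qquad d\le\min\Big\{\frac{\sqrt r}{100\varepsilon},\ pq\Big\}.\tag{4}$$
In both cases $1\le r\le d\le pq$, and $pqd$ is at least a constant times the expression in Theorem 1. We show that $K(\varepsilon,\eta)>pqd/8$.

If $q\ge p$, put $h=\min\{d,q\}$ and $g=d/h$. Otherwise put $g=\min\{d,p\}$ and $h=d/g$. Then $g\le p$, $h\le q$, and $r$ divides $g$ or $h$. Let
$$\Omega=E(p,g)\times E(q,h),\qquad|\Omega|=pqd.$$
We write its elements as $\omega=(i_1,i_2,k_1,k_2)$. Partition $\Omega$ into *fibers* $\{i_1\}\times A\times\{k_1\}\times B$, where one of $A,B$ has size $r$ and the other has size $1$.

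**The target.** Write $z=(z_*,z^0,z^1,z^2)$, with $z_*\in\mathbb R$ and three blocks in $\mathbb R^{2p}$. Write $u=(u_*,u^0,u^1,u^2)$ likewise, with blocks in $\mathbb R^{2q}$. Here $e_i,f_k$ are the coordinate vectors of block $0$, and $e_*,f_*$ are those of the starred coordinates.

For $\omega\in\Omega$, let $s\in\mathbb R^{2p}$ and $s'\in\mathbb R^{2q}$ be the indicator vectors of $\{i_1,i_2\}$ and $\{k_1,k_2\}$. Define
$$a_\omega=(0,s,k_1s,k_2s),\qquad b_\omega=(0,s',i_1s',i_2s'),$$
$$F(z,u)=z_*^2u_*^2+\sum_{\omega\in\Omega}\langle a_\omega,z\rangle^2\langle b_\omega,u\rangle^2.$$
This form vanishes on the following products of subspaces $Z\times U$, where $\beta\in\{1,2\}$.

| Label | $Z$ | $U$ |
|---|---|---|
| $i\in I_\beta$ | $\mathbb Re_i$ | $\{u_*=0,\ u^0=-iu^\beta,\ u^{3-\beta}=0\}$ |
| $k\in J_\beta$ | $\{z^0=-kz^\beta,\ z^{3-\beta}=0\}$ | $\mathbb Rf_k$ |
| $*$ | $\{z_*=0\}$ | $\mathbb Rf_*$ |

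In the first row, $\langle a_\omega,e_i\rangle\ne0$ requires $i_\beta=i$, while $\langle b_\omega,u\rangle=(i_\beta-i)\langle s',u^\beta\rangle$. The second row is checked in the same way. The third follows from $F(z,f_*)=z_*^2$.

**Grids.** A *grid* for $Z\times U$ is the product of $4\dim Z$ vectors of $Z$ and $4\dim U$ vectors of $U$, each family in linear general position. A term with $a\not\perp Z$ and $b\not\perp U$ is positive on more than $9/16$ of the grid. Consequently:

> **(G)** If a form (2) vanishes on at least half of a grid, each of its terms has $a\perp Z$ or $b\perp U$.

Fix a grid for each product in the table, with generic anchors so that $F(z,\cdot)\not\equiv0$. For each such anchor, fix $v_z$ with $F(z,v_z)>0$. Also fix a grid for the whole space whose anchors have $z_*\ne0$.

**Probes.** Take a fiber, signs $\sigma\in\{\pm1\}^3$, and unit vectors
$$x=|A|^{-1/2}\sum_{i\in A}\pm e_i,\qquad y=|B|^{-1/2}\sum_{k\in B}\pm f_k.$$
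The corresponding *probe* is
$$z=e_*+2\sigma_1e_{i_1}+\sigma_2x,\qquad u=2f_{k_1}+\sigma_3y.$$
At a probe, $F$ is the product of $\sum_{E(p,g)}(z^0_i+z^0_{i'})^2$ and $\sum_{E(q,h)}(u^0_k+u^0_{k'})^2$. Both factors are positive, and $\|z^0\|^2=\|u^0\|^2=5$. By regularity,
$$0<F(z,u)\le10g\cdot10h=100d.\tag{5}$$

**The distribution.** For $\delta>0$, let $\mu_\delta$ give weight $1/7$ to each of the following classes. All choices within a class are uniform.

- *Classes 1–4*, one for each of $I_1,I_2,J_1,J_2$. Choose a label in that set and a point $(z,u)$ of its grid. Output $(z,u,\delta v_z)$.
- *Class 5.* Do the same for the label $*$.
- *Class 6.* Choose $(z,u)$ in the grid of the whole space and output $(z,u,Lf_*)$. Here $L$ is fixed and large enough that $F$ has margin $1$ on these triplets.
- *Class 7.* Choose a fiber and $x,y,\sigma$. For the resulting probe, output either the *upper* triplet $(z,u,\sqrt{e^\varepsilon F(z,u)}f_*)$ or the *lower* triplet $(z,\sqrt{e^{-\varepsilon}F(z,u)}f_*,u)$.

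The form $F$ realizes every $\mu_\delta$ with margin $\varepsilon$. The finite set of random choices does not depend on $\delta$.

Suppose, for a contradiction, that $K\le pqd/8$ and that for every $\delta>0$ some $G_\delta\in\mathcal F_K$ has risk at most $\eta$ under $\mu_\delta$.

**Step 1: passing to a limit.** Each $G_\delta$ is nonzero. Rescale it and its factors so that $\|a_t\|=\|b_t\|$ and $\sum_t\|a_t\|^2=1$. Along some sequence $\delta\to0$, these vectors converge and the set of choices that give satisfied triplets is constant. Call those choices *kept*.

The limit $G\in\mathcal F_K$ is nonzero. Kept choices give $G(z,u)=0$ in classes 1–5, and $G(z,u)\le G(z,v)$ for the output triplet $(z,u,v)$ in classes 6–7. In each class, at most a fraction $7\eta$ of the choices is not kept.

By (G) and class 5, each term of $G$ has $a\in\mathbb Re_*$ or $b_*=0$. Hence $G(z,f_*)=\gamma z_*^2$ for some $\gamma\ge0$. If $\gamma=0$, then class 6 and (G) give $G=0$. So $\gamma>0$, and we rescale $G$ to make $\gamma=1$.

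If both triplets of a probe are kept, then $e^{-\varepsilon}F\le G\le e^\varepsilon F$ at that probe. By (5),
$$|G(z,u)-F(z,u)|\le200\varepsilon d.\tag{6}$$

**Step 2: the terms of $G$.** Call a label *good* if at least half of its grid is kept. At most a fraction $14\eta$ of each of $I_1,I_2,J_1,J_2$ is not good. Call a quadruple good if its four labels are good. By regularity, at least a fraction $1-56\eta$ of $\Omega$ is good.

By (G), every term $(a,b)$ of $G$ satisfies, for good $i\in I_\beta$ and good $k\in J_\beta$,
$$a_i^0\ne0\ \Rightarrow\ b^\beta=i\,b^0,\qquad\qquad b_k^0\ne0\ \Rightarrow\ a^\beta=k\,a^0\ \text{ and }\ a_*=0.\tag{7}$$
Suppose that $a^0$ and $b^0$ are both nonzero. Then (7) shows that the support of $a^0$ contains at most one good label from each of $I_1,I_2$. Likewise, the support of $b^0$ contains at most one good label from each of $J_1,J_2$.

**Step 3: the case $\varepsilon>1/100$.** Both graphs are matchings, and each fiber is a single quadruple. At most a fraction $14\eta$ of the fibers has no kept lower triplet. Thus at least $(1-70\eta)pq$ good quadruples have a probe with $G>0$.

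A term that is positive at such a probe has $b^0$ nonzero at $k_1$ or $k_2$. By (7) it has $a_*=0$, so $a^0$ is nonzero at $i_1$ or $i_2$. A vertex of a matching determines its edge, so by Step 2 each term serves at most four good quadruples. Therefore $K\ge(1-70\eta)pq/4>pq/8$, a contradiction.

**Step 4: the case $\varepsilon\le1/100$.** For $\omega\in\Omega$, put
$$c_\omega=\sum_ta^0_{t,i_1}a^0_{t,i_2}b^0_{t,k_1}b^0_{t,k_2},$$
where the sum is over the terms of $G$. The same expression for $F$ equals $1$.

By Step 2, each term contributes to at most one good quadruple. So $c_\omega=0$ on at least a fraction $1-56\eta-1/8\ge1/2$ of $\Omega$. It follows that at least a third of the fibers contain at least $r/4$ quadruples with $c_\omega=0$.

Fix such a fiber. One of $A,B$ is a singleton, so at least two of the $2^{r+1}$ choices of $(x,y)$ make $(1-c_\omega)x_{i_2}y_{k_2}\ge0$ throughout the fiber. For any term $(a,b)$, expanding the squares gives
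$$\mathbb E_\sigma\big[\sigma_1\sigma_2\sigma_3\langle a,z\rangle^2\langle b,u\rangle^2\big]=16\,a^0_{i_1}\langle a,x\rangle\,b^0_{k_1}\langle b,y\rangle.$$
For these choices of $(x,y)$, we obtain
$$\mathbb E_\sigma\big[\sigma_1\sigma_2\sigma_3(F-G)(z,u)\big]=16\sum_{\omega\in\text{fiber}}(1-c_\omega)x_{i_2}y_{k_2}\ge4\sqrt r.$$
If all sixteen triplets of these eight probes were kept, (6) and (4) would bound the left side by $2\sqrt r$. So at least one of them is not kept. Adding up the weights gives
$$\eta\ge\frac17\cdot\frac13\cdot2^{-r}\cdot\frac1{16}=\frac{2^{-r}}{336}.$$
But (4) gives $\eta\le2^{-r}/500$. This contradiction completes the proof of Theorem 1. ∎

### A.4 Bounds on Capacity

#### A.4.1 Upper bound in Theorem 2

Let the triplets $(z_j,u_j,v_j)$, $j\le n$, be $\varepsilon$-shattered with thresholds $\theta_j$. For each labeling $\xi$, fix a realizing form and its matrix $S_\xi=\sum_tw_tw_t^{\mathsf T}$. Put
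$$x_j=z_j\otimes u_j,\quad y_j=e^{-\theta_j/2}z_j\otimes v_j,\quad Q_j=y_jy_j^{\mathsf T}+x_jx_j^{\mathsf T},\quad\Delta_j=y_jy_j^{\mathsf T}-x_jx_j^{\mathsf T}.$$
Since $|\theta_j|\le1-\varepsilon$, the shattering inequalities remain true without truncation. As $\tanh(\varepsilon/2)\ge\varepsilon/3$, they imply
$$\xi_j\langle S_\xi,\Delta_j\rangle\ge\frac\varepsilon3\langle S_\xi,Q_j\rangle.\tag{8}$$

If $\langle S_\xi,Q_j\rangle=0$, the margin is $0$ by convention. A margin of $0$ is compatible with at most one value of $\xi_j$. Call that value $o_j$, choosing it arbitrarily if neither is compatible. Then $\xi_j$ is the sign of $\langle S_\xi,\Delta_j\rangle$, provided that we read a zero as $o_j$.

**The bounds $K(D+m)$ and $N^2$.** For finite $K$, the quantity $\langle S,\Delta_j\rangle$ is a quartic polynomial in $K(D+m)$ parameters. Writing $S=L^{\mathsf T}L$, it is also a quadratic polynomial in $N^2$ parameters. There are at least $2^n$ sign patterns, so $n\lesssim\min\{K(D+m),N^2\}$.

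**The bound $N/\varepsilon^2$.** Let $k=\lceil640/\varepsilon^2\rceil$, and let $\Gamma$ be a $k\times N$ matrix with independent $\mathcal N(0,1/k)$ entries. Replace $S_\xi$ by $L^{\mathsf T}L$, where $L=\Gamma S_\xi^{1/2}$.

By Chebyshev's inequality, each value of the quadratic form is preserved within relative error $\varepsilon/4$ with probability at least $19/20$. Zeros are preserved exactly. By (8), each label is then recovered with probability at least $9/10$.

Thus every labeling is within Hamming distance $n/10$ of one read from the signs of $n$ fixed quadratic polynomials in $kN$ variables. If $n\ge kN$, this gives
$$2^n\le2^{0.47n}\big(16en/(kN)\big)^{kN}.$$
Hence $n\lesssim kN$.

**The bound $N\sqrt{D+m}/\varepsilon$.** We first find one normalization that works for all labelings. It is a regularized version of the leverage-reducing reweighting of Cohen et al. (2015).

Choose $\delta>0$ such that $\delta\operatorname{tr}S_\xi\le\langle S_\xi,Q_j\rangle$ whenever the right side is positive. This is possible because there are finitely many pairs $(\xi,j)$. Let $\alpha=2N/n$, and maximize
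$$\alpha\sum_j\ln\lambda_j-\ln\det\Sigma,\qquad\Sigma=\delta I+\sum_j\lambda_jQ_j,$$
over $\lambda\in(0,1]^n$. A maximizer exists, since the objective tends to $-\infty$ as any $\lambda_j\to0$.

At the maximizer, $\ell_j:=\lambda_j\operatorname{tr}(\Sigma^{-1}Q_j)$ is at most $\alpha$, with equality if $\lambda_j<1$. Since $\sum_j\ell_j\le N<\alpha n$, some index $j_0$ has $\lambda_{j_0}=1$.

The matrices $Y_j=\lambda_j\Sigma^{-1/2}\Delta_j\Sigma^{-1/2}$ have Frobenius norm at most $\ell_j\le\alpha$. Lemma 5(a), with $W=\Sigma^{1/2}$, gives a labeling $\xi$ such that
$$\Big|\sum_j\xi_j\lambda_j\,w^{\mathsf T}\Delta_jw\Big|\le C\alpha\sqrt{D+m}\;w^{\mathsf T}\Sigma w\qquad\text{for all }w=a\otimes b.\tag{9}$$
Replacing $\xi$ by $-\xi$ if necessary, assume that $\xi_{j_0}\ne o_{j_0}$. Then
$$M:=\sum_j\lambda_j\langle S_\xi,Q_j\rangle\ge\langle S_\xi,Q_{j_0}\rangle>0,\qquad\delta\operatorname{tr}S_\xi\le M.$$
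Sum (9) over the terms $w_t$ of $S_\xi$ and use (8):
$$\frac\varepsilon3M\le C\alpha\sqrt{D+m}\,(M+\delta\operatorname{tr}S_\xi)\le2C\alpha\sqrt{D+m}\,M.$$
Dividing by $M$ gives $n\lesssim N\sqrt{D+m}/\varepsilon$. ∎

#### A.4.2 Lower bound in Theorem 2

Now let $p,q$ be the largest powers of two with $2p\le m$ and $2q\le D$. Suppose first that $q\ge p$. Take powers of two $g\le p$ and $r\le q$ with $g\sqrt r\le1/\varepsilon$. To each $(i,i',k,k')\in E(p,g)\times E(q,r)$, assign the triplet
$$(e_i+e_{i'},\ f_k-f_{k'},\ f_k+f_{k'}).$$

Fix a labeling $\xi$ of these $pgqr$ triplets. For each residue $\kappa$ modulo $r$, define
$$\phi_\kappa(u)=\sum_{k\in J_1,\ k\equiv\kappa}u_k,\qquad\psi_{ii'\kappa}(u)=\frac1{\sqrt r}\sum_{(k,k')\in E(q,r),\ k\equiv\kappa}\xi_{ii'kk'}\,u_{k'}.$$
Consider the following form with $2pgr$ terms:
$$G(z,u)=\sum_{(i,i')\in E(p,g)}\ \sum_\kappa\ \sum_{s=\pm1}(z_i+sz_{i'})^2\big(\phi_\kappa(u)+s\psi_{ii'\kappa}(u)\big)^2.$$
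The innermost sum equals
$$2(z_i^2+z_{i'}^2)(\phi_\kappa^2+\psi_{ii'\kappa}^2)+8z_iz_{i'}\phi_\kappa\psi_{ii'\kappa}.$$

Each $k'\in J_2$ has exactly one neighbor in each residue class. At $u=f_k\pm f_{k'}$ we therefore have $\sum_\kappa\phi_\kappa^2=\sum_\kappa\psi_{ii'\kappa}^2=1$ for every edge $(i,i')$. For each of our quadruples and all signs $\sigma,\sigma'$, it follows that
$$G(e_i+\sigma'e_{i'},\ f_k+\sigma f_{k'})=8g+\frac{8\sigma\sigma'\xi_{ii'kk'}}{\sqrt r}.\tag{10}$$
Since $\ln\frac{1+t}{1-t}\ge t$ for $0<t\le1$, and $1/(g\sqrt r)\ge\varepsilon$, the triplets are $\varepsilon$-shattered with thresholds zero.

Choose $r$ as the largest power of two at most $\min\{\varepsilon^{-2},q\}$. Then choose $g$ as the largest power of two at most $\min\{1/(\varepsilon\sqrt r),p\}$. This gives $gr\gtrsim\min\{\varepsilon^{-2},\sqrt q/\varepsilon,pq\}$. If $2pgr\le K$, we have shattered $pgqr\gtrsim\Psi_\varepsilon(D+m)$ triplets.

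Otherwise, halve $g$ repeatedly down to $1$, then $r$, then $p$, and stop as soon as $2pgr\le K$. All constraints on the parameters are preserved, and the process stops because $K\ge2$. At that point $pgr>K/4$, so we have shattered more than $Kq/4\gtrsim K(D+m)$ triplets.

If $p>q$, exchange the roles of $z$ and $u$ when constructing $G$. Identity (10) is symmetric in $\sigma$ and $\sigma'$, so triplets of the same shape are shattered. ∎

### A.5 Generalization Bound for SCML-Local

We prove Corollary 3. Apply the margin bound to the functions $-\rho_F$, with every label equal to $-1$ and the convention $\operatorname{sign}(0)=1$. Ties then count as errors. Theorem 2 gives $\operatorname{fat}_{\varepsilon/16}\asymp V$, and the upper bound follows. It is trivial if $n<\operatorname{fat}_{\varepsilon/16}$.

For the converse, take $s\asymp\min\{n,V\}$ of the triplets from A.4.2, with $s\le n$. Let $\mu$ be uniform on both orientations $(z,u,v)$ and $(z,v,u)$ of these triplets. Every form has risk at least $1/2$.

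Let $X_j$ be the difference between the sample counts of the two orientations of triplet $j$. The form realizing the majority orientations has empirical margin error $\frac12-\frac1{2n}\sum_j|X_j|$. We have $\mathbb EX_j^2=n/s$ and $\mathbb EX_j^4\le4(n/s)^2$, so Hölder's inequality gives $\mathbb E|X_j|\ge\frac12\sqrt{n/s}$. The expected gap is therefore at least $\frac14\sqrt{s/n}$.

Finally, orient all the triplets of A.4.2 independently at random, and let $\mu$ be uniform on the result. Every such $\mu$ is realized by $\mathcal F_K$ with margin $\varepsilon$. If $n\le cV$, at least half of the triplets are unseen. Any learner errs on each unseen triplet with probability at least $1/2$. Its expected risk is thus at least $1/4$ for some choice of orientations. ∎

## Appendix B: Comparison with Unrestricted Quadratic Tensors

Let $\mathcal Q$ be the class of forms $\|L(z\otimes u)\|^2$, where $L$ is any linear map. These are the metric tensors $L(z)^{\mathsf T}L(z)$ with $L(z)$ linear in $z$, and they include $\mathcal F_\infty$.

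**Proposition 6.** *For $D,m\ge2$ and $0<\varepsilon\le1$, we have $\operatorname{fat}_\varepsilon(\mathcal Q)\asymp Dm\min\{\varepsilon^{-2},Dm\}$.*

*Proof.* The bounds $N^2$ and $N/\varepsilon^2$ in A.4.1 use only $S_\xi\succeq0$, so they apply to $\mathcal Q$.

For the lower bound, let $p,q$ be the largest powers of two with $2p\le m$ and $2q\le D$. Let $r$ be the largest power of two at most $\min\{\varepsilon^{-2},pq\}$. Fix an $r$-regular bipartite graph between $I_1\times J_1$ and $I_2\times J_2$, and label its edges by $\xi$.

Let $L$ send the vectors $e_i\otimes f_k$, for $(i,k)\in I_1\times J_1$, to orthonormal vectors $\alpha_{ik}$. For $(i',k')\in I_2\times J_2$, let
$$L(e_{i'}\otimes f_{k'})=r^{-1/2}\sum_{(i,k)\sim(i',k')}\xi_{ii'kk'}\,\alpha_{ik}.$$
Let $L$ vanish on the other coordinate vectors. For each edge, the value of the form at $(e_i+e_{i'},f_k+\sigma f_{k'})$ is $2+2\sigma\xi_{ii'kk'}/\sqrt r$. Hence $pqr$ triplets are $\varepsilon$-shattered. ∎

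Together with Theorem 2, this gives
$$\frac{\operatorname{fat}_\varepsilon(\mathcal Q)}{\operatorname{fat}_\varepsilon(\mathcal F_\infty)}\asymp\max\left\{1,\ \frac{\min\{1/\varepsilon,\ \varepsilon Dm\}}{\sqrt{D+m}}\right\}.$$
The right side is largest at $\varepsilon=(Dm)^{-1/2}$, where it has order $\sqrt{\min\{D,m\}}$.
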